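# Ranks, Frequencies and Hubs in Defeasible ALC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defeasible inclusion holds up to $\varepsilon$ in a finite interpretation if its exceptions make up at most a fraction $\varepsilon$ of its antecedent. We ask what a defeasible $\mathcal{ALC}$ knowledge base without ABox, read in this way, forces on the degrees of its models, and what it predicts when high degrees are costly. Fix a real $p\ge1$ and charge each object the $p$-th power of one plus its in-degree. We show that, as $\varepsilon\to0$, the best achievable number of instances of a concept $C$ per unit of cost is $\Theta(\varepsilon^{\rho_p(C)})$. The exponent is the value of a game with discount $1-1/p$, and $\rho_1$ is the rank underlying rational closure. The maximum in-degree needed to instantiate a satisfiable concept is bounded or grows as a rational power of $1/\varepsilon$. For a consistent knowledge base, each $\rho_p$ defines a rational, syntax-independent closure. For $p>1$, defaults pass through roles to a depth that we determine exactly. With $n$ defaults and $1<p<1+1/n$, the closure is independent of $p$ and contains the rational closure. Entailment is ExpTime-complete for $p\in\mathbb Q$. The sets of $p>1$ on which an inclusion can be entailed are exactly the finite unions of open intervals whose finite endpoints are algebraic.

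## 1 Introduction

Description logics (DLs) speak about objects and the links between them, and defeasible DLs add statements about what is usually the case. The two features interact in a puzzling way, as an example discussed by Britz et al. [9] shows. Bosses are workers and have no workers as superiors; workers usually have a boss as superior; bosses are usually responsible. Rational closure does not conclude that workers usually have a responsible superior.

Counting suggests a reason. Allow each default to fail in one per cent of cases. A million workers may then include ten thousand bosses, a hundred of them irresponsible, and all ordinary workers may report to those hundred. This makes each of the hundred a *hub* with 9,900 subordinates, whereas an even spread gives every boss 99. The knowledge base forces hubs of a certain size, and the counter-example uses much bigger ones.

Rational closure originates in propositional logic [14, 15] and has been carried over to $\mathcal{ALC}$ [9, 11, 12]. Propositional ranks are known to behave like orders of magnitude of probabilities [5, 13]. But propositional worlds have no degrees. In the semantics of Britz et al., the things being ranked are the vertices of a graph, and this raises a question that, to our knowledge, has not been asked:

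> How large are the hubs that a defeasible knowledge base forces, and how frequent can a concept be when hubs have a price?

We answer it for all defeasible $\mathcal{ALC}$ knowledge bases without ABox. We (*i*) determine both quantities up to constant factors, the price being any fixed moment of order $p\ge1$ of the degree distribution; (*ii*) show that the resulting exponents define a family of rational entailment relations, with rational closure as the case $p=1$; and (*iii*) give an optimal decision procedure and an exact description of the dependence on $p$. This also offers a semantic explanation, which Britz et al. leave open, for the behaviour of rational closure above. It is the member of the family for which concentrating edges on a few objects costs nothing.

Section 2 fixes notation. Section 3 contains the counting results, Section 4 studies the entailment relations, and Section 5 shows how to compute them. We then discuss related work and conclude. Proofs are in the appendices.

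## 2 Logical preliminaries

Concepts of $\mathcal{ALC}$ are built from $\top$ and concept names using $\neg$, $\sqcap$ and $\exists r$. The symbols $\bot$, $\sqcup$ and $\forall r$ are abbreviations. Interpretations $\mathcal I=\langle\Delta^{\mathcal I},\cdot^{\mathcal I}\rangle$ and TBoxes are as usual. Concept satisfiability w.r.t. a TBox is ExpTime-complete [3].

We write a *defeasible concept inclusion* (DCI) as $C\leadsto D$. A *knowledge base* $\mathcal{KB}=\mathcal T\cup\mathcal D$ consists of a finite TBox $\mathcal T$ and a set
$$\mathcal D=\{C_i\leadsto D_i\mid 1\le i\le n\}.$$
We assume $n\geq1$, adding $\top\leadsto\top$ if necessary. An *exception* to $C\leadsto D$ is an instance of $C\sqcap\neg D$.

The following notions are from [9]. A *modular interpretation* orders its objects by heights taken from a linear order, so that every non-empty concept has a lowest instance. It satisfies $C\leadsto D$ if all lowest instances of $C$ are in $D$. The DCIs it satisfies form a *rational* subsumption relation, that is, one obeying (Cons), (Ref), (LLE), (And), (Or), (RW), (CM) and (RM) [9, Theorem 2, "if" direction]. It is *ranked* if the heights form an initial segment of $\mathbb N$. We call $\mathcal{KB}$ *consistent* if it has a ranked model.

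The *big ranked model* of $\mathcal{KB}$ merges, layer by layer, all its ranked models on a fixed countably infinite domain. We write $\operatorname{rank}(C)$ for the least height of an instance of $C$ in these models, or $\infty$ if there is none. A concept of finite rank is *satisfiable*. The DCI $C\leadsto D$ is *rationally entailed* if
$$\operatorname{rank}(C)<\operatorname{rank}(C\sqcap\neg D)\quad\text{or}\quad\operatorname{rank}(C)=\infty .$$
For consistent $\mathcal{KB}$, this is membership in the rational closure [9, Theorem 4].

## 3 Counting in defeasible knowledge bases

### 3.1 Approximate models and their size

**Definition 1 ($\varepsilon$-Model).** Let $0<\varepsilon<1$. An **$\varepsilon$-model** of $\mathcal{KB}$ is a finite model $\mathcal I$ of $\mathcal T$ with $|(C_i\sqcap\neg D_i)^{\mathcal I}|\le\varepsilon\,|C_i^{\mathcal I}|$ for every $i$.

The *in-degree* $\deg y$ of an object $y$ is the number of pairs $(r,x)$ with $(x,y)\in r^{\mathcal I}$. Throughout, $p\in[1,\infty)$ and
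$$\lambda=1-1/p .$$

**Definition 2 (Size, Frequency and Hub Size).** The **$p$-size** of a finite interpretation is
$$\|\mathcal I\|_p=\sum_{y\in\Delta^{\mathcal I}}(1+\deg y)^p .$$
The **$p$-frequency** $F_p(C,\varepsilon)$ is the supremum of $|C^{\mathcal I}|/\|\mathcal I\|_p$ over all $\varepsilon$-models, or $0$ if there are none. The **hub size** $H(C,\varepsilon)$ is the least maximum in-degree of an $\varepsilon$-model in which $C$ is non-empty.

The 1-size is the number of objects plus the number of edges, so it is indifferent to where edges end. For $p>1$, concentration is penalised. We call $\|\mathcal I\|_p/|\Delta^{\mathcal I}|$ the *$p$-th moment* of $\mathcal I$.

The notation $\Theta$ refers to $\varepsilon\to0$, with constants that may depend on everything except $\varepsilon$. We set $\varepsilon^\infty=0$.

### 3.2 Graded semantics and frequency results

If a set has $\varepsilon^b\|\mathcal I\|_p$ elements, then by Hölder's inequality at most $\varepsilon^{\lambda b}\|\mathcal I\|_p$ edges end in it. This suggests allowing real heights and adding one condition on edges.

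**Definition 3 (Graded Model).** A **$p$-graded model** of $\mathcal{KB}$ is a model $\mathcal I$ of $\mathcal T$ with a function $h:\Delta^{\mathcal I}\to[0,\infty)$ such that:

- **(G1)** for every exception $x$ to $C_i\leadsto D_i$, some $y\in C_i^{\mathcal I}$ has $h(x)\ge 1+h(y)$;
- **(G2)** if $(x,y)\in r^{\mathcal I}$, then $h(x)\ge\lambda\,h(y)$.

The **$p$-rank** $\rho_p(C)$ is the infimum of the heights of instances of $C$ in $p$-graded models, or $\infty$ if there are none.

**Lemma 1.** *For every concept $C$:*

1. *if $\rho_p(C)$ is finite, it is attained in a finite $p$-graded model;*
2. *$\rho_1(C)=\operatorname{rank}(C)$;*
3. *$\rho_p(C)$ is finite iff $C$ is satisfiable, in which case it is continuous in $p$ and*
$$\operatorname{rank}(C)\le\rho_p(C)\le\operatorname{rank}(C)+n(p-1).$$

The $p$-rank can be read as the value of a game. One player chooses witnesses for existential restrictions and for (G1), and the other follows a chain of these witnesses. Each use of (G1) pays $1$, and each role edge discounts all later payments by $\lambda$. Lemma 4 in Appendix A makes this precise.

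**Example 1.** With the evident abbreviations, the knowledge base of the introduction is
$$\mathcal T=\{\mathsf B\sqsubseteq\mathsf W,\ \ \mathsf B\sqsubseteq\neg\exists s.\mathsf W\},\qquad \mathcal D=\{\mathsf W\leadsto\exists s.\mathsf B,\ \ \mathsf B\leadsto\mathsf R\}.$$
Every boss is an exception to the first DCI, so $\rho_p(\mathsf B)\ge1+\rho_p(\mathsf W)$. A lowest worker has a boss as superior, so $\rho_p(\mathsf W)\ge\lambda\rho_p(\mathsf B)$. A worker with no responsible superior is either an exception to the first DCI or has an irresponsible boss. These observations give the lower bounds in the following table.

| Concept | $\mathsf W$ | $\mathsf B$ | $\mathsf B\sqcap\neg\mathsf R$ | $\mathsf W\sqcap\neg\exists s.\mathsf R$ |
|---|---|---|---|---|
| $\rho_p$ | $p-1$ | $p$ | $p+1$ | $p-1+\lambda$ |

They are attained by four objects with these heights, where the first reports to the second, which is responsible, and the fourth reports to the third. ∎

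Our first main result is that (G1) and (G2) are the only obstacles to a concept being frequent.

**Theorem 1 (Frequency Theorem).** *For every knowledge base, every $p\in[1,\infty)$ and every concept $C$,*
$$F_p(C,\varepsilon)=\Theta\big(\varepsilon^{\rho_p(C)}\big).$$

In terms of ordinary proportions, this reads as follows.

**Corollary 1.** *Let $\mathcal{KB}$ be consistent.*

1. *The supremum of $|C^{\mathcal I}|/|\Delta^{\mathcal I}|$ over all $\varepsilon$-models is $\Theta(\varepsilon^{\operatorname{rank}(C)})$.*
2. *The infimum of the $p$-th moments of $\varepsilon$-models is $\Theta(\varepsilon^{-\rho_p(\top)})$. Fix $M>1$. Over the $\varepsilon$-models whose $p$-th moment is at most $M$ times this infimum, the supremum of $|C^{\mathcal I}|/|\Delta^{\mathcal I}|$ is $\Theta(\varepsilon^{\rho_p(C)-\rho_p(\top)})$.*

**Remark 1.** For $p>1$, Theorem 1 remains true if $\|\mathcal I\|_p$ is replaced by $\max_{k\ge1}k^p\,|\{y\mid 1+\deg y\ge k\}|$. So the same exponents govern interpretations whose degrees obey a power-law tail bound.

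The growth of $\rho_p$ for large $p$ answers the other half of our question.

**Theorem 2 (Hub Theorem).** *For every satisfiable $C$, the limit $g(C)=\lim_{p\to\infty}\rho_p(C)/p$ exists and belongs to $\mathbb Q\cap[0,n]$, and*
$$1+H(C,\varepsilon)=\Theta\big(\varepsilon^{-g(C)}\big).$$
*Every non-negative element of $\mathbb Q$ equals $g(C)$ for some knowledge base and concept.*

In Example 1 we have $g(\mathsf W)=1$. Hubs of order $1/\varepsilon$ are thus necessary and sufficient for workers to exist.

## 4 Rationality when hubs are costly

### 4.1 A family of entailment relations

**Definition 4 ($p$-Rational Entailment).** We say that $C\leadsto D$ is **$p$-rationally entailed**, written $\mathcal{KB}\models_p C\leadsto D$, if
$$\rho_p(C)<\rho_p(C\sqcap\neg D)\quad\text{or}\quad\rho_p(C)=\infty .$$
We write $\mathcal{KB}\models_p C\sqsubseteq D$ if $\rho_p(C\sqcap\neg D)=\infty$.

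By Lemma 1, $\models_1$ is rational entailment, and the entailed classical inclusions do not depend on $p$.

**Theorem 3.** *Let $\mathcal{KB}$ be consistent.*

1. *The $p$-rationally entailed DCIs are exactly those satisfied by a single modular model of $\mathcal{KB}$. Hence they form a rational subsumption relation containing $\mathcal D$.*
2. *Knowledge bases with the same ranked models have the same $p$-ranks.*
3. *All $p$ with $1<p<1+1/n$ yield the same consequences, and these include the rational closure of $\mathcal{KB}$.*

**Example 1 (continued).** The table shows that $\mathcal{KB}\models_p\mathsf W\leadsto\exists s.\mathsf R$ iff $\lambda>0$. The missing conclusion is drawn for every $p>1$. ∎

The model in Theorem 3 cannot always be ranked. Take $\mathcal{KB}=\{\top\leadsto\neg A\}$ and $p>1$, and put $B_0=A$ and $B_{k+1}=\exists r.B_k$. Then $\rho_p(B_k)=\lambda^k$, attained by a path together with an isolated object of height $0$. Any modular interpretation inducing this closure must give the $B_k$ strictly decreasing heights.

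### 4.2 A statistical correspondence result

The relation $\models_p$ can be characterised without heights. Call $|(C\sqcap\neg D)^{\mathcal I}|/|C^{\mathcal I}|$ the *error rate* of $C\leadsto D$ in $\mathcal I$.

Fix a finite, subconcept-closed set $\Gamma$ containing $\top$, $C\sqcap\neg D$ and the concepts of $\mathcal{KB}$. The *type* of an object is the set of members of $\Gamma$ to which it belongs. The *census* of $\mathcal I$ is the vector listing the number of objects of each type, divided by $\|\mathcal I\|_p$. It determines the error rate. Let $K_\varepsilon$ be the closure of the set of censuses of $\varepsilon$-models. This set is compact and convex (Lemma 7), so when non-empty it has a uniform distribution relative to its affine hull.

**Theorem 4.** *Let $C$ be satisfiable and put $\gamma=\rho_p(C\sqcap\neg D)-\rho_p(C)$, so that $\mathcal{KB}\models_pC\leadsto D$ iff $\gamma>0$.*

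1. *Fix $0<c<1$. Over the $\varepsilon$-models with $|C^{\mathcal I}|/\|\mathcal I\|_p\ge c\,F_p(C,\varepsilon)$, the supremum of the error rate is $\Theta(\varepsilon^\gamma)$.*
2. *For every $\beta>0$ there is an $M$ such that, for all small $\varepsilon$, a uniformly random point of $K_\varepsilon$ has error rate in $[\varepsilon^\gamma/M,\ M\varepsilon^\gamma]$ with probability at least $1-\beta$.*

Thus $C\leadsto D$ is entailed exactly when its error rate tends to zero in all models where $C$ is about as frequent as it can be. Equivalently, its error rate tends to zero in probability for a random census.

### 4.3 Inheritance through roles

The algorithm of [9] selects a set of DCIs and imposes it on the object being classified. For $p>1$, there is one such set for each distance from that object.

**Proposition 1.** *Let $p>1$, let $C$ be satisfiable, and for $k\ge0$ put*
$$\mathcal E_k=\{\,C_i\leadsto D_i\mid \lambda^k(1+\rho_p(C_i))>\rho_p(C)\,\}.$$
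*Call an object regular if, for every $k$, no role path of length $k$ leads from it to an exception to a member of $\mathcal E_k$. Then $\mathcal{KB}\models_pC\leadsto D$ iff, in every model of $\mathcal T$, every regular instance of $C$ is in $D$.*

For $C=\mathsf W$ in Example 1, we get $\mathcal E_0=\mathcal D$ and $\mathcal E_1=\{\mathsf B\leadsto\mathsf R\}$. The superior of a typical worker is excused from the default for workers, but not from the default for bosses. If $\rho_p(C)=0$, all defaults apply at all distances.

## 5 Checking $p$-rational entailment

**Theorem 5.** *Given $\mathcal{KB}$, a DCI $\alpha$ and $p\in\mathbb Q\cap[1,\infty)$ in binary, deciding $\mathcal{KB}\models_p\alpha$ is ExpTime-complete. Hardness holds for each fixed $p$. The value $\rho_p(C)$, and $g(C)$ for satisfiable $C$, can be computed in exponential time.*

Outside the range of Theorem 3(3), the choice of $p$ can matter.

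**Example 2.** The student knowledge base of [9] consists of $\mathsf{EmpStud}\sqsubseteq\mathsf{Student}$ and
$$\mathsf{Student}\leadsto\neg\exists\mathsf{pays}.\mathsf{Tax},\quad \mathsf{EmpStud}\leadsto\exists\mathsf{pays}.\mathsf{Tax},\quad \mathsf{EmpStud}\sqcap\mathsf{Parent}\leadsto\neg\exists\mathsf{pays}.\mathsf{Tax}.$$
The antecedents have ranks $0$, $1$ and $2$. These are also their $p$-ranks, since the tax can be placed at height $0$. The concept $Z=\exists\mathsf{knows}.(\mathsf{EmpStud}\sqcap\mathsf{Parent})$ has $p$-rank $2\lambda$. So $Z\sqcup\mathsf{EmpStud}\leadsto\neg\mathsf{EmpStud}$ is entailed iff $p<2$. The acquaintances of a rare group can outnumber a less rare group only when hubs are cheap. ∎

Let $P(\mathcal{KB},\alpha)=\{p>1\mid\mathcal{KB}\models_p\alpha\}$.

**Theorem 6 (Dependence on $p$).** *A subset of $(1,\infty)$ has the form $P(\mathcal{KB},\alpha)$, for a knowledge base $\mathcal{KB}$ and a DCI $\alpha$, iff it is a finite union of open intervals whose finite endpoints are algebraic. The intervals can be computed from $\mathcal{KB}$ and $\alpha$ in exponential time.*

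In particular, a user who does not wish to choose $p$ can decide in exponential time whether a conclusion holds for all $p>1$.

Two limitations should be noted. When neither the knowledge base nor the query mentions roles, every $\models_p$ agrees with rational closure, so an exceptional subclass still loses unrelated defaults. Also, inheritance through roles is partial. By Proposition 1, the $i$-th default is not imposed on the successors of a typical $C$ once $\rho_p(C)\ge\lambda(1+\rho_p(C_i))$. Theorem 4 shows that both limitations belong to the statistical reading itself.

## 6 Related work

The reading of defaults as high conditional probabilities is due to Adams [1], and Goldszmidt and Pearl [13] treat ranks as exponents of an infinitesimal. Closest to our work is Bamber [5], who shows that propositional ranking-based conclusions are those holding for nearly all probability functions that satisfy the premises. Without roles, Corollary 1(1) and Theorem 4(2) are essentially these known results, and the idea of a random census is his. The random-worlds method [4] instead counts the structures themselves, and leads to maximum entropy on unary vocabularies.

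For fixed $\varepsilon\in\mathbb Q$, our $\varepsilon$-models are the models of a knowledge base in the Statistical $\mathcal{ALC}$ of Peñaloza and Potyka [16], who also mix models by disjoint unions. Baader and Ecke [2] study more general linear constraints on the cardinalities of concepts. Neither work restricts the degree distribution, which is the source of the discount and of the hub exponent.

Pensel and Turhan [17] identified the neglect of defaults under quantifiers and repaired it for $\mathcal{EL}_\bot$ by making successors in a canonical model more typical. Câmara and Turhan [10] extend this to $\mathcal{ELI}_\bot$. These constructions concern Horn logics and aim at as much inheritance as possible. Ours covers all of $\mathcal{ALC}$ and determines how much inheritance a given assumption on degrees supports.

Several techniques are adapted from games on graphs. These are the passage from discounted to mean payoff [18], the piecewise rational dependence of values on the discount [7], and the computation of least solutions by repeated lifting [8]. We prove the versions we need.

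## 7 Concluding remarks

For defeasible $\mathcal{ALC}$ without ABox, we have obtained:

1. the exact order of magnitude of the frequency of a concept under each degree moment, and of the hubs needed to instantiate it;
2. a family of rational entailment relations with matching semantic and statistical characterisations, in which rational closure is the case where hubs are free;
3. an ExpTime procedure for the whole family, and a description of all ways in which a conclusion can depend on $p$.

Our procedure works directly on types, whereas that of [9] makes polynomially many calls to a classical reasoner. Proposition 1 may be a starting point for a similarly practical method. We also leave open the complexity for $\mathcal{EL}_\bot$ and the treatment of ABoxes.

## Appendix A. Proof of Lemma 1

Auxiliary results that occur only in the appendices carry the mark (∗).

Fix a finite, subconcept-closed set $\Gamma$ containing $\top$, the concepts of $\mathcal{KB}$ and the concepts under discussion. Put $N=2^{|\Gamma|}$. A *type* is a set $t\subseteq\Gamma$ that contains $\top$, respects $\neg$ and $\sqcap$ within $\Gamma$, and contains $E'$ whenever $E\in t$ and $E\sqsubseteq E'\in\mathcal T$. Fix a linear order on types for breaking ties.

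A type $t$ has two kinds of *demands*, each with a set of *answers*.

- If $C_i\in t$ and $D_i\notin t$, then $t$ has the *default demand* $i$. Its answers are the types containing $C_i$.
- Each $\exists r.E\in t$ is a *role demand*. Its answers are the types $u$ with $E\in u$ such that $E'\in u$ implies $\exists r.E'\in t$, for all $\exists r.E'\in\Gamma$.

In a model of $\mathcal T$, if $x$ has type $t$ and $y$ is an $r$-successor of $x$ in $E$, then the type of $y$ answers the demand $\exists r.E$ of $t$. The next lemma is the usual converse.

**Lemma 2 (∗).** *Label a non-empty set of objects with types, and interpret concept names according to the labels. For each object and each role demand $\exists r.E$ of its label, draw one $r$-edge to an object labelled with an answer. Then each object has its label as its type, and the interpretation is a model of $\mathcal T$.*

*Proof.* Use induction on the concepts in $\Gamma$. The Boolean cases are immediate. If $\exists r.E$ is in the label of $x$, the edge drawn for it provides a witness. Conversely, suppose an $r$-successor of $x$ has $E$ in its label. That label answers a demand of $x$ for the role $r$, so $\exists r.E$ is in the label of $x$. ∎

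A *potential* is a map $\kappa$ from types to $[0,\infty]$ such that every demand of every $t$ with $\kappa(t)<\infty$ is *met*. This means that it has an answer $u$ with $\kappa(u)<\infty$ and
$$\kappa(t)\ge1+\kappa(u)\ \ \text{(default demand)},\qquad \kappa(t)\ge\lambda\kappa(u)\ \ \text{(role demand)}.\tag{1}$$

A *plan* is a directed multigraph on a set $S$ of types. It has exactly one edge for each demand of each $t\in S$, leading from $t$ to an answer in $S$. We speak of *default edges* and *role edges*, and require that:

- all default edges with the same index $i$ have the same target;
- every cycle contains a role edge.

A potential $\kappa$ determines a plan $\sigma(\kappa)$ on the types of finite potential: send each demand to its answer of least potential. Then (1) holds along all edges, which rules out cycles of default edges.

Let $\kappa_p(t)$ be the infimum of the heights of objects of type $t$ in $p$-graded models. For $C\in\Gamma$, we have $\rho_p(C)=\min\{\kappa_p(t)\mid C\in t\}$, with $\min\emptyset=\infty$.

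**Lemma 3 (∗).** *The map $\kappa_p$ is the least potential. Its finite values are attained in one finite $p$-graded model.*

*Proof.* Let $\kappa_p(t)<\infty$ and consider a demand of $t$. Every object $x$ of type $t$ in a $p$-graded model has a witness $y$ whose type is an answer. We have $h(x)\ge1+h(y)$ or $h(x)\ge\lambda h(y)$, according to the kind of demand. If $u$ is the answer with least $\kappa_p(u)$, then $\kappa_p(u)\le h(y)$. Taking the infimum over $x$ gives (1).

Now let $\kappa$ be any potential with a finite value. Take one object for each type of $\sigma(\kappa)$, use the role edges of this plan, and put $h=\kappa$. By Lemma 2 and (1), this is a finite $p$-graded model. So $\kappa_p\le\kappa$, and the choice $\kappa=\kappa_p$ gives attainment. ∎

Paths in a plan are finite, may be empty, and may repeat vertices. For a path $\pi$, let $a_k(\pi)$ be the number of its default edges that are preceded by exactly $k$ role edges. In a run of default edges no index can repeat, since a repetition would close a cycle of default edges. Hence $0\le a_k(\pi)\le n$. With $0^0=1$, define
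$$w(\pi)=\sum_k a_k(\pi)\lambda^k,\qquad v^\sigma(t)=\sup\{w(\pi)\mid\pi\text{ is a path from }t\text{ in }\sigma\}.$$
These numbers are at most $n/(1-\lambda)$. Splitting off the first edge gives
$$v^\sigma(t)=\max\Big\{0,\ \max_{t\to u\text{ default}}\big(1+v^\sigma(u)\big),\ \max_{t\to u\text{ role}}\lambda v^\sigma(u)\Big\}.\tag{2}$$

**Lemma 4 (∗).** *$\kappa_p(t)$ is the minimum of $v^\sigma(t)$ over the plans $\sigma$ containing $t$.*

*Proof.* By (2), $v^\sigma$ extended by $\infty$ is a potential, so $\kappa_p\le v^\sigma$. For $\sigma=\sigma(\kappa_p)$, induction on the length of $\pi$ using (1) gives $\kappa_p(t)\ge w(\pi)$ for every path $\pi$ from $t$. ∎

**Proof of Lemma 1.** Part 1 follows from Lemma 3.

For part 2, every ranked model is 1-graded, so $\rho_1(C)\le\operatorname{rank}(C)$. Conversely, take a finite 1-graded model attaining $\rho_1(C)$. Replacing $h$ by $\lfloor h\rfloor$ preserves (G1). Closing up the empty layers then gives a ranked model in which no height has increased. Countably many disjoint copies of it form a countably infinite ranked model. So $\operatorname{rank}(C)\le\rho_1(C)$.

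For part 3, the finite set of plans does not depend on $p$. By Lemma 4, neither does the finiteness of $\rho_p(C)$. Since $\lambda/(1-\lambda)=p-1$,
$$a_0(\pi)\le w(\pi)\le a_0(\pi)+n(p-1),$$
and $a_0(\pi)$ is the weight of $\pi$ at $p=1$. This gives the bounds. On any interval $[0,\lambda_0]$ with $\lambda_0<1$, all the $w(\pi)$ are Lipschitz in $\lambda$ with constant $n/(1-\lambda_0)^2$. Suprema and minima preserve this property, which gives continuity. ∎

## Appendix B. Proofs of the remaining results in Section 3

The first two lemmas translate between plans and $\varepsilon$-models. In both, $m_t$ denotes the number of objects of type $t$.

**Lemma 5 (∗).** *Let $\mathcal I$ be an $\varepsilon$-model with $\varepsilon<1/N$. There is a plan on the types realised in $\mathcal I$ such that:*

- *$m_t\le N\varepsilon\,m_u$ for every default edge $t\to u$;*
- *for every role edge $t\to u$, some set $U$ of at most $Nm_u$ objects satisfies $m_t\le\sum_{y\in U}\deg y$.*

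*Proof.* Send each demand of a realised type $t$ to its most populous answer $u$. Let $U$ be the set of objects whose type is an answer, so that $|U|\le Nm_u$. For a default demand $i$, we have $U=C_i^{\mathcal I}$ and $m_t\le\varepsilon|U|$. For a role demand, each object of type $t$ sends an edge into $U$. In both cases $m_u>0$. Default edges strictly increase $m$, so they form no cycle. ∎

**Lemma 6 (∗).** *Let $\sigma$ be a plan on $S\neq\emptyset$, and let $\kappa:S\to[0,\infty)$ satisfy $\kappa(t)\ge1+\kappa(u)$ on default edges. Put $\delta=\varepsilon/(2N)$ and $L=\delta^{-\max\kappa}$. There is an $\varepsilon$-model realising exactly the types in $S$, with*
$$L\delta^{\kappa(t)}\le m_t\le2L\delta^{\kappa(t)},$$
*in which each object $y$ of type $u$ satisfies*
$$\deg y\le\sum_{t\to u\text{ role}}\big(1+2\delta^{\kappa(t)-\kappa(u)}\big).$$
*The sum has at most $N|\Gamma|$ terms.*

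*Proof.* Take $m_t=\lceil L\delta^{\kappa(t)}\rceil$ objects labelled $t$. The bounds on $m_t$ hold because $L\delta^{\kappa(t)}\ge1$. For each role edge $t\to u$, give every object labelled $t$ one successor labelled $u$, distributing these edges as evenly as possible. Each target receives at most $\lceil m_t/m_u\rceil\le1+2\delta^{\kappa(t)-\kappa(u)}$ of them. By Lemma 2, the labels are the true types and $\mathcal T$ holds.

If $C_i\leadsto D_i$ has exceptions, let $u$ be the common target of the default edges with index $i$. The number of exceptions is at most
$$N\cdot2L\delta^{1+\kappa(u)}=\varepsilon L\delta^{\kappa(u)}\le\varepsilon m_u\le\varepsilon|C_i^{\mathcal I}|.\qquad∎$$

**Proof of Theorem 1.** *Upper bound.* Let $\mathcal I$ be an $\varepsilon$-model with $\varepsilon<1/N$. Define $\kappa(t)$ by
$$m_t=N^{p-1}(N\varepsilon)^{\kappa(t)}\|\mathcal I\|_p.\tag{3}$$
Since $m_t\le\|\mathcal I\|_p$, we have $\kappa(t)\in[0,\infty]$. The value is finite exactly on the realised types.

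We check (1) along the plan of Lemma 5. On a default edge, $m_t\le N\varepsilon m_u$ gives $\kappa(t)\ge1+\kappa(u)$. On a role edge, Hölder's inequality and $p\lambda=p-1$ give
$$m_t\le|U|^\lambda\,\|\mathcal I\|_p^{1/p}\le(Nm_u)^\lambda\,\|\mathcal I\|_p^{1/p}=N^{p-1}(N\varepsilon)^{\lambda\kappa(u)}\|\mathcal I\|_p,$$
so $\kappa(t)\ge\lambda\kappa(u)$. Thus $\kappa$ is a potential, and $\kappa\ge\kappa_p$ by Lemma 3. Summing (3) over the types containing $C$ yields
$$|C^{\mathcal I}|\le N^p(N\varepsilon)^{\rho_p(C)}\|\mathcal I\|_p .$$

*Lower bound.* We may assume $\rho_p(C)<\infty$. Apply Lemma 6 to $\sigma(\kappa_p)$ and $\kappa_p$. On role edges, $\kappa_p(t)-\kappa_p(u)\ge-\kappa_p(u)/p$. With $J=1+3N|\Gamma|$, each object $y$ of type $u$ therefore has $1+\deg y\le J\delta^{-\kappa_p(u)/p}$. It follows that
$$\|\mathcal I\|_p\le\sum_{u\in S}2L\delta^{\kappa_p(u)}J^p\delta^{-\kappa_p(u)}\le2NJ^pL .$$
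Since $|C^{\mathcal I}|\ge L\delta^{\rho_p(C)}$, we obtain $F_p(C,\varepsilon)\ge\delta^{\rho_p(C)}/(2NJ^p)$. ∎

**Proof of Remark 1.** Let $W$ be the quantity in the remark. Then $|\Delta^{\mathcal I}|\le W\le\|\mathcal I\|_p$, so the lower bound persists. The $j$-th largest value of $1+\deg y$ is at most $(W/j)^{1/p}$. Hence
$$\sum_{y\in U}\deg y\le W^{1/p}\sum_{j\le|U|}j^{-1/p}\le\lambda^{-1}|U|^\lambda W^{1/p}.$$
The upper bound follows as before, with $W$ in place of $\|\mathcal I\|_p$ and $\lambda^{-p}N^{p-1}$ in place of $N^{p-1}$ in (3). ∎

For $\mathbf x\in K_\varepsilon$ and $E\in\Gamma$, let $\mathbf x(E)$ be the sum of the coordinates of the types containing $E$. If $K_\varepsilon\neq\emptyset$, the maximum of this linear function on $K_\varepsilon$ is $F_p(E,\varepsilon)$.

**Lemma 7 (∗).** *The set $K_\varepsilon$ is compact and convex. Moreover, let $E,E'\in\Gamma$ with $E$ satisfiable, and fix $0<c<1$. Over the $\varepsilon$-models with $|E^{\mathcal I}|/\|\mathcal I\|_p\ge cF_p(E,\varepsilon)$, the supremum of $|E'^{\mathcal I}|/|E^{\mathcal I}|$ is $\Theta(\varepsilon^{\rho_p(E')-\rho_p(E)})$.*

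*Proof.* The set is closed and bounded. The disjoint union of $a$ copies of an $\varepsilon$-model $\mathcal I$ and $b$ copies of an $\varepsilon$-model $\mathcal J$ is an $\varepsilon$-model. Its census is the convex combination of the two censuses with weights proportional to $a\|\mathcal I\|_p$ and $b\|\mathcal J\|_p$. Such weights are dense, so $K_\varepsilon$ is convex.

Put $F=F_p(E,\varepsilon)$ and $F'=F_p(E',\varepsilon)$. The ratio in question is at most $F'/(cF)$. For the lower bound, assume $F'>0$. Choose $\mathbf x,\mathbf y\in K_\varepsilon$ with $\mathbf x(E)=F$ and $\mathbf y(E')=F'$, and let $\theta=(1-c)/2$. The point $\mathbf z=(1-\theta)\mathbf x+\theta\mathbf y$ has $cF<\mathbf z(E)\le F$ and $\mathbf z(E')\ge\theta F'$. An $\varepsilon$-model whose census is close enough to $\mathbf z$ meets the constraint and has ratio at least $\theta F'/(2F)$. Now apply Theorem 1. ∎

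**Proof of Corollary 1.** For part 1, the lower bound follows from Theorem 1 and $|\Delta^{\mathcal I}|\le\|\mathcal I\|_1$. For the upper bound, use (3) with $p=1$ and with $|\Delta^{\mathcal I}|$ in place of $\|\mathcal I\|_1$. The result is still a potential, because at $\lambda=0$ a role demand only needs a realised answer.

For part 2, the infimum of the moments is $1/F_p(\top,\varepsilon)$. Apply Theorem 1, and then Lemma 7 with $E=\top$, $E'=C$ and $c=1/M$. ∎

The next lemma constructs knowledge bases with prescribed $p$-ranks. Given a finite system of inequalities of the forms below, introduce a concept name $A_v$ for each variable $z_v$ and translate as follows.

| Inequality | Axiom |
|---|---|
| $z_v\ge1+z_u$ | $A_u\sqcup A_v\leadsto\neg A_v$ |
| $z_v\ge\lambda z_u$ | $A_v\sqsubseteq\exists r.A_u$ |
| $z_v\ge\min(z_u,z_w)$ | $A_v\sqsubseteq A_u\sqcup A_w$ |
| $z_v\ge\max(z_u,z_w)$ | $A_v\sqsubseteq A_u\sqcap A_w$ |

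The resulting knowledge base does not depend on $p$.

**Lemma 8 (∗).** *If the system has a least solution $(z_v)$ in $[0,\infty)$, then $\rho_p(A_v)=z_v$ for all $v$.*

*Proof.* Take the indices $v$ as objects, and put
$$h(v)=z_v,\qquad A_v^{\mathcal I}=\{x\mid h(x)\ge z_v\},\qquad r^{\mathcal I}=\{(x,y)\mid h(x)\ge\lambda h(y)\}.$$
This is a $p$-graded model, with $u$ serving as the witness in the first two rows. So $\rho_p(A_v)\le z_v$.

It remains to see that the finite numbers $\rho_p(A_v)$ solve the system. In the first row, every instance of $A_v$ is an exception. By (G1), $\rho_p(A_v)\ge1+\min(\rho_p(A_u),\rho_p(A_v))$, which forces $\rho_p(A_v)\ge1+\rho_p(A_u)$. The second row follows from (G2), and the other two are immediate. ∎

**Proof of Theorem 2.** For a path or cycle, let $a$ and $b$ be its numbers of default and role edges. Let $g(\sigma)$ be the largest ratio $a/b$ over the simple cycles of a plan $\sigma$, or $0$ if there are none. Let $g$ be the minimum of $g(\sigma)$ over the plans having a type that contains $C$. Such plans exist by Lemmas 1 and 4. Runs of default edges have length at most $n$, so $g$ is a fraction in $[0,n]$ with denominator at most $N$.

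*Upper bounds.* Take such a plan with $g(\sigma)=g$. Let $\kappa(t)$ be the maximum of $a-gb$ over the paths from $t$. Removing a cycle does not decrease this quantity, so the maximum exists and $0\le\kappa(t)\le N$. We have $\kappa(t)\ge1+\kappa(u)$ on default edges and $\kappa(t)\ge\kappa(u)-g$ on role edges. By Lemma 6,
$$H(C,\varepsilon)\le N|\Gamma|(1+2\delta^{-g}).$$
Furthermore, $\kappa+pg$, extended by $\infty$, is a potential, because on role edges
$$\kappa(t)+pg\ge\kappa(u)+(p-1)g\ge\lambda(\kappa(u)+pg).$$
Hence $\rho_p(C)\le pg+N$.

*Lower bounds.* These are trivial if $g=0$, so let $g>0$. Consider an $\varepsilon$-model with $\varepsilon<1/N$, with $C$ non-empty and with maximum in-degree $H$. Its plan from Lemma 5 has a cycle with $a/b\ge g$, and $m_t\le NHm_u$ on role edges. Multiplying the inequalities around the cycle gives $1\le(N\varepsilon)^a(NH)^b$. Thus $H\ge(N\varepsilon)^{-g}/N$.

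Next choose $t$ with $C\in t$ and $\kappa_p(t)=\rho_p(C)$. The part of $\sigma(\kappa_p)$ reachable from $t$ is a plan, so it has a cycle with $a/b\ge g$. Along an edge $t'\to u$, the difference $\kappa_p(t')-\kappa_p(u)$ is at least $1$ for a default edge and at least $-\kappa_p(u)/p$ for a role edge. These differences sum to zero around the cycle. So some $u$ on the cycle has $\kappa_p(u)\ge pa/b\ge pg$. This $u$ is at most $N$ edges from $t$, whence
$$\rho_p(C)\ge\lambda^Npg\ge(p-N)g .$$
Altogether,
$$|\rho_p(C)-pg|\le nN,\tag{4}$$
so $g(C)=g$ and $1+H(C,\varepsilon)=\Theta(\varepsilon^{-g})$.

*All values occur.* Given integers $a\ge0$ and $b\ge1$, use variables indexed modulo $a+b$. Impose $z_j\ge1+z_{j+1}$ for $0\le j<a$, and $z_j\ge\lambda z_{j+1}$ for $a\le j<a+b$. The least solution has equality throughout, with $z_0=a/(1-\lambda^b)$. By Lemma 8,
$$\rho_p(A_0)/p=a(1-\lambda)/(1-\lambda^b)\longrightarrow a/b.\qquad∎$$

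## Appendix C. Proofs of results in Section 4

**Proof of Theorem 3.** *Part 1.* For each satisfiable concept, choose a finite $p$-graded model attaining its $p$-rank. The disjoint union of these models is $p$-graded, and each non-empty concept $C$ has a lowest instance in it, at height $\rho_p(C)$. So it is a modular interpretation, and by (G1) it is a model of $\mathcal{KB}$. It satisfies $C\leadsto D$ iff $C$ is empty or no exception has height $\rho_p(C)$. This is the condition of Definition 4.

*Part 2.* Let $\mathcal{KB}'$ have the same ranked models as $\mathcal{KB}$. By symmetry and Lemma 1, it suffices to show that each finite $p$-graded model $(\mathcal I,h)$ of $\mathcal{KB}$ is one of $\mathcal{KB}'$.

Fix an object $x$ and order the objects $y$ by $\lceil h(y)-h(x)\rceil$. Gaps of at least $1$ survive rounding, so after renumbering the layers we have a ranked model of $\mathcal{KB}$, and hence of $\mathcal{KB}'$. In particular, $\mathcal I$ satisfies the TBox of $\mathcal{KB}'$. If $x$ is an exception to $C'\leadsto D'\in\mathcal{KB}'$, then it is not a lowest instance of $C'$. So some $y\in C'^{\mathcal I}$ has $\lceil h(y)-h(x)\rceil\le-1$, which is (G1) for $x$. Condition (G2) does not involve the knowledge base.

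*Part 3.* Let $1<p<1+1/n$. If $\operatorname{rank}(C)<\operatorname{rank}(C\sqcap\neg D)$, then Lemma 1 gives
$$\rho_p(C)<\operatorname{rank}(C)+1\le\rho_p(C\sqcap\neg D).$$
Infinite ranks are preserved, so the rational closure is included.

For independence of $p$, consider the continuous map $e(\mathbf a)=\sum_ka_k\lambda^k$ on the compact space $\{0,\dots,n\}^{\mathbb N}$. If $\mathbf a$ and $\mathbf b$ first differ at position $k$, with $a_k<b_k$, then
$$e(\mathbf b)-e(\mathbf a)\ge\lambda^k\big(1-n(p-1)\big)>0 .$$
So $e$ is strictly increasing for the lexicographic order.

Given a plan $\sigma$ and a type $t$ in it, take the closure of the set of sequences $(a_k(\pi))_k$ of paths from $t$. The map $e$ attains its maximum $v^\sigma(t)$ on this set, necessarily at its lexicographically greatest element. That element does not depend on $p$. By Lemma 4, each satisfiable $C$ therefore has a sequence $\mathbf a(C)$, independent of $p$ in this range, with $\rho_p(C)=e(\mathbf a(C))$. Comparisons of finite $p$-ranks are lexicographic comparisons of these sequences. ∎

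**Proof of Theorem 4.** Part 1 is Lemma 7 with $E=C$ and $E'=C\sqcap\neg D$.

For part 2, let $E\in\Gamma$ and $0<\eta<1$, and let $\mathbf z\in K_\varepsilon$ maximise $\mathbf z(E)$. By convexity, $(1-\eta)K_\varepsilon+\eta\mathbf z\subseteq K_\varepsilon$. Since $K_\varepsilon$ has dimension at most $N$, this subset has probability at least $(1-\eta)^N\ge1-N\eta$. Each of its points $\mathbf x$ satisfies
$$\eta F_p(E,\varepsilon)\le\mathbf x(E)\le F_p(E,\varepsilon).$$
Apply this to $C$ and to $C\sqcap\neg D$, and put $q=F_p(C\sqcap\neg D,\varepsilon)/F_p(C,\varepsilon)$. With probability at least $1-2N\eta$, the error rate lies in $[\eta q,\ q/\eta]$. By Theorem 1, $q=\Theta(\varepsilon^\gamma)$. It remains to choose $\eta\le\beta/(2N)$. ∎

**Proof of Proposition 1.** Put $z=\rho_p(C)$. By Lemma 1, $\mathcal{KB}\not\models_pC\leadsto D$ iff some $p$-graded model has an instance $x$ of $C\sqcap\neg D$ with $h(x)\le z$.

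Any such $x$ is regular. Indeed, suppose a path of length $k$ leads from $x$ to an exception $y$ to the $i$-th DCI. Then
$$z\ge\lambda^kh(y)\ge\lambda^k(1+\rho_p(C_i)),$$
so that DCI is not in $\mathcal E_k$.

Conversely, let $x$ be a regular instance of $C\sqcap\neg D$ in a model of $\mathcal T$. Restrict the model to the objects reachable from $x$, which preserves membership in all concepts. Put $h(y)=z/\lambda^{d(y)}$, where $d(y)$ is the length of a shortest path from $x$ to $y$. Along an edge, $d$ increases by at most one, so (G2) holds.

If $y$ is an exception to the $i$-th DCI, regularity gives $1+\rho_p(C_i)\le h(y)$. For each such $i$, add a disjoint $p$-graded model attaining $\rho_p(C_i)$. This ensures (G1), and $h(x)=z$. ∎

## Appendix D. Proofs of results in Section 5

Let $V$ be the set of functions
$$Q_1(\lambda)+\frac{Q_2(\lambda)}{1-\lambda^b},\qquad1\le b\le N,$$
where $Q_1$ and $Q_2$ are sums of monomials $\lambda^k$ with $0\le k\le N$. Repetitions are allowed, and there are at most $n+1$ monomials in total. Then $0\in V$ and $|V|\le N(2N+3)^{n+1}$, which is singly exponential in the size of the input.

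**Lemma 9 (∗).** *Every finite value of $\kappa_p$ equals $f(\lambda)$ for some $f\in V$.*

*Proof.* By Lemma 4, the value is $v^\sigma(t)$ for some plan $\sigma$. Starting from $t$, follow edges that attain the maximum in (2), until the value is $0$ or a type repeats. This takes at most $N$ edges. Their targets are distinct, except possibly for the last one. Default edges have at most $n$ targets in the whole plan, so at most $n+1$ of them are used.

If the path stops at value $0$, then $v^\sigma(t)$ is its weight. Otherwise it consists of a prefix $\pi$ with $j$ role edges, followed by a cycle $\pi'$ with $b\ge1$ role edges. Solving (2) along these edges gives
$$v^\sigma(t)=w(\pi)+\frac{\lambda^jw(\pi')}{1-\lambda^b}.\qquad∎$$

**Proof of Theorem 5.** Choose $\Gamma$ of size linear in the input. Let $X=\{f(\lambda)\mid f\in V\}\cup\{\infty\}$ and run the following procedure.

> 1. Set $\kappa(t):=0$ for every type $t$.
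> 2. While some $t$ with $\kappa(t)<\infty$ has a demand that is not met, raise $\kappa(t)$ to the next element of $X$.
> 3. Return $\kappa$.

The inequality $\kappa\le\kappa_p$ is invariant. If it holds and $\kappa(t)=\kappa_p(t)<\infty$, then all demands of $t$ are met. So a type is raised only when $\kappa(t)<\kappa_p(t)$, and $\kappa_p(t)\in X$ by Lemma 9.

After at most $N|X|$ raises, the procedure returns a potential, which equals $\kappa_p$ by Lemma 3. For $p\in\mathbb Q$, all finite numbers involved are fractions with exponentially many bits. Hence $\rho_p$ is computed, and entailment decided, in exponential time.

To compute $g(C)$, take $p=3nN^3$. By (4), $\rho_p(C)/p$ is within $1/(3N^2)$ of $g(C)$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so $g(C)$ is the nearest such fraction.

For hardness, let $\mathcal D=\{\top\leadsto\top\}$. Every model of $\mathcal T$ is $p$-graded with $h=0$. So $\mathcal{KB}\models_pC\leadsto\bot$ iff $C$ is classically unsatisfiable w.r.t. $\mathcal T$. ∎

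**Proof of Theorem 6.** We work with $\lambda\in(0,1)$. The change of variable preserves open intervals and algebraic numbers.

*Only-if part and computation.* The procedure above, and the final comparison of ranks, depend on $\lambda$ only through the signs of
$$f_1-f_2,\qquad f_1-1-f_2,\qquad f_1-\lambda f_2\qquad(f_1,f_2\in V).$$
Clearing the positive denominators gives exponentially many integer polynomials of degree $O(N)$, with coefficients of size $O(n)$. The roots of the non-zero ones divide $(0,1)$ into exponentially many points and open intervals. On each of these cells the answer is constant.

The real roots of a family of univariate integer polynomials can be isolated and ordered, and the signs on all cells determined, in time polynomial in the dense encoding of the family [6, Chapter 10]. Running the procedure once per cell therefore takes exponential time.

Finally, let $\alpha$ be $C\leadsto D$. If $C\sqcap\neg D$ is unsatisfiable, then $\alpha$ is entailed for all $p$. Otherwise it is entailed iff $\rho_p(C)<\rho_p(C\sqcap\neg D)$, which is an open condition by Lemma 1(3). An open union of finitely many cells has the required form.

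*If part.* Call a function a *lattice polynomial* if it is obtained from integer polynomials in $\lambda$ by finitely many applications of $\min$ and $\max$. These functions are closed under negation.

Let $\xi$ be a real algebraic number. Choose an integer polynomial $R$ that changes sign from negative to positive at $\xi$, and $a,b\in\mathbb Q$ with $a<\xi<b$ such that $R$ has no other root in $[a,b]$. Let $\ell_a$ and $\ell_b$ be increasing linear integer polynomials vanishing at $a$ and $b$, respectively. Then
$$f_\xi=\max\big(\ell_b,\min(\ell_a,R)\big)$$
has the same sign as $\lambda-\xi$ everywhere. The interval $(\xi,\xi')$ is the set where $\min(f_\xi,-f_{\xi'})>0$, and unions correspond to $\max$. So the given set is $\{\lambda\in(0,1)\mid f(\lambda)>0\}$ for a lattice polynomial $f$. For the empty set, take $f=0$.

Choose $Q\in\mathbb N[\lambda]$ such that adding $Q$ to any polynomial occurring in $f$ gives a member of $\mathbb N[\lambda]$. Addition of $Q$ commutes with $\min$ and $\max$. By Horner's rule, both $Q$ and $f+Q$ are therefore computed from $0$ by an acyclic circuit with gates $z\mapsto1+z$, $z\mapsto\lambda z$, $\min$ and $\max$.

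Write one inequality for each gate, leaving the input unconstrained. For every $\lambda$, the gate values are the least non-negative solution. Lemma 8 gives a single knowledge base, with concept names $A$ and $B$, such that $\rho_p(A)=Q(\lambda)$ and $\rho_p(B)=f(\lambda)+Q(\lambda)$ for all $p$. Then $A\sqcup B\leadsto\neg B$ is $p$-rationally entailed iff $\rho_p(A)<\rho_p(B)$, that is, iff $f(\lambda)>0$. ∎
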